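# Random Quadratic Forms with Adaptive Matrices: Uniform Bounds for Martingales and the Price of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform bounds on $|A\xi|^2$ over a set of matrices underlie restricted isometry, Johnson–Lindenstrauss embeddings and sketching. Banerjee, Gu, Sivakumar and Wu studied such bounds for fixed matrices and entries that are independent given a latent process. We allow $\xi$ to be any sub-Gaussian martingale difference sequence, with scalar or vector steps, and we allow the columns of each matrix to be chosen after the earlier steps have been seen. The bound for independent entries survives, uniformly in time, whenever each Gram matrix $AA^T$ has a deterministic majorant of comparable trace. In general one extra term appears, and we show that it is necessary. The dependence on the sub-Gaussian constant is optimal. The proof replaces decoupling by a self-normalized inequality for indefinite quadratic forms.

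## 1 Introduction

The restricted isometry property (RIP), the Johnson–Lindenstrauss (J-L) lemma and many sketching guarantees follow from one inequality of Krahmer, Mendelson and Rauhut [10]. Let $\mathcal A$ be a fixed set of matrices, and let $\xi$ have independent, centered, $L$-sub-Gaussian entries. In Dirksen's refined form [8], the inequality says that for $u\ge1$, with probability at least $1-e^{-u}$,

$$\sup_{A\in\mathcal A}\big||A\xi|^2-\mathbb E|A\xi|^2\big|\le CL^2\big(\gamma_2(\gamma_2+d_F)+\sqrt u\,d_4^2+u\,d_\infty^2\big).\tag{1}$$

Here $\gamma_2$ is Talagrand's functional of $\mathcal A$ in the operator norm, and $d_F,d_4,d_\infty$ are the radii of $\mathcal A$ in the Schatten 2, 4 and $\infty$ norms.

Motivated by adaptive data collection, Banerjee, Gu, Sivakumar and Wu [5] stated a bound of this type for entries that are independent and centered given a latent process. Their hypothesis leaves out simple adaptive schemes (Section 2). Their matrices also remain fixed, so in the J-L setting the data cannot react to the projection.

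This paper removes both restrictions. Our main result, Theorem 1, improves the main theorem of [5] in four ways.

1. The vector $\xi$ is any conditionally sub-Gaussian martingale difference sequence. Its steps may be vectors with dependent coordinates.
2. The matrices may depend on $\xi$ in any predictable way. We give a condition under which this costs nothing. Without the condition (1) is false, even for independent signs, and we identify the missing term.
3. The bound holds at all times simultaneously.
4. For unit variances, the factor $L^2$ in front of $\gamma_2d_F$ and $d_4^2$ improves to $L\sqrt{\log(eL)}$.

For fixed matrices, the closest work on dependence is the following. Adamczak [2] treats vectors with the convex concentration property. Ziemann [15] proves the Hanson–Wright inequality for one matrix through its martingale structure. Davis and Power [7] compare fixed convex functions of martingale differences with their Gaussian counterparts.

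For adaptive coefficients, self-normalized inequalities [1] bound the norm of a single martingale from above, and Li [11] proves a J-L bound for a single adaptively generated vector. The optimal dependence on $L$ was found by Jeong, Li, Plan and Yılmaz [9] for one quadratic form and for independent rows, and by Plan and Vershynin [12] for independent normalized columns. We know of no earlier version of (1) for predictable matrices.

The analysis starts from an exponential supermartingale that controls an indefinite quadratic form by its own gradient. Spectral truncation turns this into a sub-Gaussian estimate for increments. We then chain with a majorizing measure whose balls depend on the sample path, as Block, Dagan and Rakhlin [6] do for linear processes. The argument closes with the self-bounding idea of [10]. Section 3 explains these steps, and the Appendix contains the technical proofs.

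**Notation.** We write $|x|$ for the Euclidean norm, and $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms. The letters $C,c$, with or without indices, denote positive absolute constants. For a pseudometric space,
$$\gamma_2(T,\rho)=\inf\sup_{x\in T}\sum_{k\ge0}2^{k/2}\rho(x,T_k),$$
where the infimum runs over subsets with $|T_0|=1$ and $|T_k|\le2^{2^k}$. For $T\subset\mathbb R^p$, the Gaussian width is $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$ with $g$ standard normal. The majorizing measure theorem [13] gives $\gamma_2(T,|\cdot|)\le Cw(T)$.

## 2 Setup and Preliminaries

Fix a filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$ and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Let $\xi=(\xi_1,\dots,\xi_n)$, where $\xi_t\in\mathbb R^{p_t}$ is $\mathcal F_t$-measurable. A random matrix $A=[A_1,\dots,A_n]$ with blocks $A_t\in\mathbb R^{m\times p_t}$ is *predictable* if each $A_t$ is $\mathcal F_{t-1}$-measurable. Setting the blocks after time $t$ to zero gives the matrix $A_{\le t}$.

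We make two assumptions. Inequalities between random quantities are meant almost surely.

**(A-1)** There are numbers $0<\sigma\le L$ such that, for all $t$ and all vectors $w$,
$$\mathbb E_{t-1}e^{\langle w,\xi_t\rangle}\le e^{L^2|w|^2/2},\qquad \Sigma_t:=\mathbb E_{t-1}\xi_t\xi_t^T\preceq\sigma^2I.$$

**(A-2)** The family $\mathcal A$ is countable and consists of predictable matrices. There are numbers $d_F>0$ and $\kappa\ge0$, and for each $A\in\mathcal A$ a deterministic matrix $W_A\succeq0$, such that
$$\|A\|_F\le d_F,\qquad \operatorname{tr}W_A\le d_F^2,\qquad AA^T\preceq\overline W_A:=W_A+\kappa^2I.$$

The first part of (A-1) forces $\mathbb E_{t-1}\xi_t=0$, and it implies the second part with $\sigma=L$. We put
$$K=L\sqrt{\log(eL/\sigma)}.$$
In (A-2), $\kappa$ measures how far a matrix can turn toward directions that were not specified in advance. Families that depend continuously on a Euclidean parameter are covered by passing to a countable dense subset.

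Let $d_\infty$ and $d_4$ be positive numbers such that every $A\in\mathcal A$ satisfies
$$\max\big\{\|\overline W_A\|,\ \max_t\|A_t\|_F^2\big\}\le d_\infty^2,\qquad \max\Big\{\operatorname{tr}(\overline W_AAA^T),\ \sum_t\|A_t\|_F^4\Big\}\le d_4^4.$$
The choice $d_4^2=d_\infty d_F$ is always allowed. Distances are measured by the norms
$$\|D\|_\circ=\max\big\{\|D\|,\ \max_t\|D_t\|_F\big\},\qquad \|D\|_\kappa=\max\big\{\|D\|_\circ,\ \kappa\|D\|_F/d_F\big\}.$$
If the blocks have rank at most one, as they do for scalar steps, then $\|D\|_\circ=\|D\|$.

**Definition 1.** For a fixed probability measure $\mu$ on $\mathcal A$ and $A\in\mathcal A$, let
$$\Gamma_\mu(A)=\int_0^\infty\sqrt{\log\frac1{\mu\{B:\|B-A\|_\kappa\le r\}}}\,dr.$$
The distances are those of the realized matrices, so $\Gamma_\mu(A)$ is random.

Suppose that $\|A-B\|_\kappa\le\rho(A,B)$ for a deterministic pseudometric $\rho$. Then some $\mu$ satisfies
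$$\sup_A\Gamma_\mu(A)\le C\gamma_2(\mathcal A,\rho).\tag{2}$$
Indeed, take nearly optimal sets $T_k$ and $\mu=\sum_k2^{-k-1}\mathrm{Unif}(T_k)$. The integrand is at most $C2^{k/2}$ for $r\ge\rho(A,T_k)$, and it vanishes beyond the diameter.

The following examples have scalar steps.

- **Fixed matrices.** Take $W_A=AA^T$ and $\kappa=0$. The norm and the radii are those in (1).
- **Adaptive directions.** Let $A=A^0G$, where $A^0$ ranges over a fixed set and $G$ is predictable with $\|G\|\le1$. The parameters of the fixed set remain valid, with $\kappa=0$.
- **Adaptive data.** Let $A=m^{-1/2}[x_1I_m,\dots,x_nI_m]$, with predictable scalars $x_t$ and $|x|\le1$. Take $W_A=I_m/m$ and $\kappa=0$.
- **Any bounded predictable family.** Take $W_A=0$, and let $\kappa$ bound the operator norms.

**Relation to the latent model.** Suppose, as in [5], that the $\xi_t$ are independent, centered and sub-Gaussian given a process $F$. Then (A-1) holds for $\mathcal F_t=\sigma(F,\xi_1,\dots,\xi_t)$.

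The converse fails. For independent signs $\eta_t$, let $\xi_1=\eta_1$ and $\xi_2=\mathbf 1\{\eta_1=1\}\eta_2$. Then $\mathbb E\xi_1\xi_2^2=1/2$, whereas this moment vanishes in every such latent model.

In the latent model our centering will be $\mathbb E[|A\xi|^2\mid F]$. It agrees with the unconditional centering of [5] when the conditional variances are deterministic. Otherwise the statement in [5] needs this correction. For example, let $F$ be a fair $\{0,1\}$ variable, let $\xi_t=F\eta_t$, and take $\mathcal A=\{I_n\}$. Then $||\xi|^2-\mathbb E|\xi|^2|=n/2$ surely, while the bound claimed there has order $\sqrt n$.

## 3 Main Results

The quantity of interest is the martingale
$$Q_t(A)=|A_{\le t}\xi|^2-\sum_{s\le t}\operatorname{tr}(A_s\Sigma_sA_s^T).$$
For a fixed matrix and deterministic $\Sigma_s$, we have $Q_n(A)=|A\xi|^2-\mathbb E|A\xi|^2$.

In Sections 3.1–3.3 and in the Appendix we rescale $\xi$ so that $L=1$. Then $\sigma\le1\le K$. Throughout, $u\ge1$.

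### 3.1 The Main Result: Warm-up

Separate the off-diagonal and diagonal contributions by the symmetric bilinear forms
$$X_t(D,S)=\sum_{\substack{r,s\le t\\ r\ne s}}\langle D_r\xi_r,S_s\xi_s\rangle,\qquad Y_t(D,S)=\sum_{s\le t}\big(\langle D_s\xi_s,S_s\xi_s\rangle-\operatorname{tr}(D_s\Sigma_sS_s^T)\big).$$
Put $\Delta(D,S)=\max_t(|X_t(D,S)|+|Y_t(D,S)|)$ and $\Delta(A)=\Delta(A,A)$. Then $\max_t|Q_t(A)|\le\Delta(A)$. We also use the random seminorm
$$N(D)=\max\Big\{\max_t|D_{\le t}\xi|,\ \Big(\sum_t|D_t\xi_t|^2\Big)^{1/2}\Big\}.$$
The definitions give, on every sample path,
$$\Delta(A)\le\Delta(A')+\Delta(A-A',A+A'),\qquad N(A)^2\le\sigma^2\|A\|_F^2+\Delta(A).\tag{3}$$

We will bound the increment $\Delta(A-A',A+A')$ in terms of $N(A+A')$. After chaining, the second inequality in (3) lets us absorb $N$.

### 3.2 The Off-diagonal Term

Decoupling does not apply directly, since replacing $\xi$ by a copy changes the matrices. The next lemma takes its place. Let $J_t$ be the coordinate projection onto the first $t$ blocks.

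**Lemma 1.** *Let $H=(H_{rs})$ be a random symmetric block matrix with $\|H\|\le1/4$. Suppose that $H_{(t)}:=J_tHJ_t$ is $\mathcal F_{t-1}$-measurable for every $t$. With probability at least $1-e^{-u}$, for all $t$,*
$$\sum_{\substack{r,s\le t\\ r\ne s}}\xi_r^TH_{rs}\xi_s\le2u+4|H_{(t)}\xi|^2.$$

When $H$ is a multiple of $D^TS+S^TD$, the right side involves $|D^TS\xi|$ and $|S^TD\xi|$. The first is at most $\|D\|N(S)$. The second is where adaptivity matters, because the late columns of $S$ can be aimed at the vector produced by the early columns of $D$. Assumption (A-2) limits this effect.

**Proposition 1.** *Let $S=A+A'$ with $A,A'\in\mathcal A$. Let $\delta>0$ and $R\ge3\sigma d_F$ be numbers, and let $D$ be predictable with $\|D\|_\kappa\le\delta$. With probability at least $1-8e^{-u}$,*
$$\max_t|X_t(D,S)|\le CK\sqrt u\,\delta\big(R+N(S)^2/R\big).$$

### 3.3 The Diagonal Term

Bernstein's inequality alone would give a term linear in $u$, which leads to a $\gamma_1$ functional. We avoid it by treating the few large blocks of $S$ separately.

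**Proposition 2.** *Under the hypotheses of Proposition 1, with probability at least $1-5e^{-u}$,*
$$\max_t|Y_t(D,S)|\le CK\sqrt u\,\delta\big(R+N(S)^2/R\big).$$

### 3.4 The Main Result

**Theorem 1.** *Assume (A-1) and (A-2). Fix a probability measure $\mu$ on $\mathcal A$ and a number $\gamma\ge0$, and put*
$$M=K\gamma\,(K\gamma+\sigma d_F),\qquad V=K\sigma d_4^2,\qquad U=K^2d_\infty^2.$$
*For every $u\ge1$, with probability at least $1-e^{-u}$, every $A\in\mathcal A$ with $\Gamma_\mu(A)\le\gamma$ satisfies*
$$\max_{t\le n}|Q_t(A)|\le C\big(M+\sqrt u\,V+u\,U\big).$$

The proof is in Appendix B.4. Deterministic bounds on the distances give a form that can be compared directly with [5].

**Corollary 1.** *Suppose in addition that $\|A-B\|_\circ\le\rho_\circ(A,B)$ and $\|A-B\|_F\le\rho_F(A,B)$ for deterministic pseudometrics. Let $\gamma_\circ=\gamma_2(\mathcal A,\rho_\circ)$ and $\gamma_F=\gamma_2(\mathcal A,\rho_F)$. Put*
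$$M'=K\gamma_\circ(K\gamma_\circ+\sigma d_F)+K\sigma\,\kappa\gamma_F,$$
*where the last term is absent if $\kappa=0$. Then, for all $\varepsilon>0$,*
$$\mathbb P\Big(\sup_{A\in\mathcal A}\max_{t\le n}|Q_t(A)|\ge c_1M'+\varepsilon\Big)\le2\exp\Big(-c_2\min\Big\{\frac{\varepsilon^2}{V^2},\frac\varepsilon U\Big\}\Big).$$

*Proof.* Assumption (A-2) remains true when $d_F$ is enlarged to $d=(d_F^2+K\kappa\gamma_F/\sigma)^{1/2}$. Up to an absolute factor, $\gamma_2$ is subadditive in the metric, as one sees by intersecting admissible partitions [13]. So (2) allows $\gamma=C(\gamma_\circ+\kappa\gamma_F/d)$.

Since $K\kappa\gamma_F/d\le\sigma d\le\sigma d_F+(K\sigma\kappa\gamma_F)^{1/2}$, we get $K\gamma(K\gamma+\sigma d)\le CM'$. Apply Theorem 1 with $u=c\min\{\varepsilon^2/V^2,\varepsilon/U\}$. If this number is less than 1, the claim is trivial for small enough $c_2$. ∎

For fixed matrices and scalar steps, take $\sigma=L$ and $\kappa=0$. Corollary 1 then gives (1) for all martingale differences satisfying (A-1), with the centering in $Q_n$. Up to the factor $L^2$, our $M'$ and $U$ are the parameters $M$ and $U$ of [5], and our $V$ is at most their $d_\infty(\gamma_2+d_F)$. So the correctly centered theorem of [5] is a special case. The adaptive examples of Section 2 with $\kappa=0$ obey the same bound.

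### 3.5 Sharpness

**Proposition 3.** *Corollary 1 becomes false after any one of the following changes:*

1. *the term $\kappa\gamma_F$ is dropped;*
2. *the norm $\|\cdot\|_\circ$ is replaced by the operator norm;*
3. *the factor $K$ is replaced by $o(L\sqrt{\log L})$, for $\sigma=1$ and $L\to\infty$.*

*Proof.* (1) Let $q\ge1$, $0<\kappa\le q^{-1/2}$ and $k\ge q/\kappa^2$. Let $\xi=(\eta,\eta')$ consist of $k+q$ independent signs, revealed in order, so that $K=\sigma=1$. For $\theta\in\{\pm q^{-1/2}\}^q$ define
$$A_\theta(x,y)=k^{-1/2}\big(x\otimes\theta+\kappa\,\eta\otimes y\big),\qquad x\in\mathbb R^k,\ y\in\mathbb R^q.$$
The first $k$ columns are fixed and the last $q$ depend only on $\eta$, so $A_\theta$ is predictable. Moreover,
$$\|A_\theta\|_F^2=1+\kappa^2q\le2,\qquad A_\theta A_\theta^T\preceq k^{-1}I_k\otimes\theta\theta^T+\kappa^2I.$$
We may therefore take $d_F^2=2$, $d_\infty^2=2\kappa^2$ and $d_4^2=2\kappa$.

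The operator and Frobenius distances are $|\theta-\theta'|/\sqrt k$ and $|\theta-\theta'|$. Hence $\gamma_\circ\le C\kappa$ and $\gamma_F\le C\sqrt q$. Apart from $\kappa\gamma_F$, every term of $M'+V+U$ is $O(\kappa)$.

On the other hand, $|A_\theta\xi|=|\theta+\kappa\eta'|$. So on every sample path
$$\max_\theta|Q_{k+q}(A_\theta)|=\max_\theta2\kappa|\langle\theta,\eta'\rangle|=2\kappa\sqrt q\ge c\kappa\gamma_F.$$
Let $q\to\infty$. In this example the extra term gives the exact order of the deviation. For $\kappa=q^{-1/2}$, some $A_\theta\xi$ even vanishes.

(2) Let $\xi_t=\sqrt2\beta_t\eta_t$, with independent fair $\beta_t\in\{0,1\}$ and uniform $\eta_t\in\{\pm1\}^n$. Then $\sigma=1$ and $L=\sqrt2$. For $\theta\in\{0,1\}^n$ let $A_\theta=n^{-1/2}\operatorname{diag}(\theta_1I_n,\dots,\theta_nI_n)$.

Here $\kappa=0$, $d_\infty=1$ and $d_F=d_4^2=\sqrt n$, and $\gamma_2$ in the operator norm is $O(1)$. The modified bound would be $O(\sqrt n)$. But
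$$\max_\theta|Q_n(A_\theta)|=\max_\theta\Big|\sum_t\theta_t(2\beta_t-1)\Big|\ge n/2.$$

(3) We use sparse variables, as in [9]. For $n\ge2$, let the $\xi_t$ be independent, equal to $\pm\sqrt n$ with probability $1/(2n)$ each, and zero otherwise. Since $\mathbb E\exp(\xi_t^2\log n/n)\le2$, (A-1) holds with $\sigma=1$ and $L=C\sqrt{n/\log n}$. Thus $K\le C\sqrt n$.

With probability at least $1/4$ we have $\xi=0$, and then $|Q_n(I_n)|=n$. A valid replacement $K'$ must therefore satisfy $n\le C(K'\sqrt n+K'^2)$, which gives $K'\ge cK$. ∎

## 4 Implications of the Main Results

In this section $0<\varepsilon<1$ and $u\ge1$.

### 4.1 Johnson–Lindenstrauss with Adaptive Data

Let $z_1,\dots,z_n\in\mathbb R^m$ be the columns of a projection, with $z_t$ measurable with respect to $\mathcal F_t$. Assume that one of the following holds conditionally on $\mathcal F_{t-1}$, for all $t$.

- **(a)** The entries of $z_t$ are independent and $L$-sub-Gaussian with unit variance. Put $K_0^2=L^2\log(eL)$.
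- **(b)** The vector $z_t$ is $L$-sub-Gaussian and $|z_t|^2=m$. Put $K_0=L$.

Here $L$-sub-Gaussian refers to the first inequality in (A-1). Let $\mathcal X$ be a countable family of predictable real sequences with $|x|\le1$. Thus $x_t$ may be chosen with full knowledge of $z_1,\dots,z_{t-1}$. Define $\Gamma_\mu(x)$ using the realized Euclidean distance.

**Corollary 2 (J-L).** *Let $w\ge0$ and $m\ge CK_0^2\varepsilon^{-2}(w^2+u)$. With probability at least $1-e^{-u}$, for all $t$ and all $x\in\mathcal X$ with $\Gamma_\mu(x)\le w$,*
$$\Big|\frac1m\Big|\sum_{s\le t}x_sz_s\Big|^2-\sum_{s\le t}x_s^2\Big|\le\varepsilon.$$

*Proof.* In case (a), reveal the entries one at a time and take $A=m^{-1/2}[x_1I_m,\dots,x_nI_m]$. Apply Theorem 1 with
$$W_A=I_m/m,\quad\kappa=0,\quad\sigma=d_F=1,\quad d_4^2=d_\infty=m^{-1/2},\quad\gamma=w/\sqrt m.$$
Case (b) is proved in Appendix B.5. ∎

For fixed subsets of the sphere, this is the number of rows obtained in [9] and [12].

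Relative error follows by stopping. Take $q$ predictable sequences of any size, and let $\Lambda\ge4$. For $1\le j\le\lceil\log_2\Lambda\rceil$, stop each sequence just before $\sum x_s^2$ exceeds $2^j$, and divide it by $2^{j/2}$. Apply Corollary 2 with the uniform measure on this finite family. It shows that
$$m\ge CK_0^2\varepsilon^{-2}(\log q+\log\log\Lambda+u)$$
gives relative error $\varepsilon$ at every time with $1\le\sum_{s\le t}x_s^2\le\Lambda$. The corresponding bound of Li [11], for one sequence and normalized columns, has $\log\Lambda$ in place of $\log\log\Lambda$.

### 4.2 Restricted Isometry with Martingale Designs

**Adaptively generated rows.** Let the rows $\xi_t\in\mathbb R^p$ satisfy (A-1) with $\sigma=1$. Their coordinates need not be independent.

**Corollary 3 (RIP).** *Let $T$ be a subset of the unit ball, and let $n\ge CK^2\varepsilon^{-2}(w(T)^2+u)$. With probability at least $1-e^{-u}$,*
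$$\sup_{\theta\in T}\Big|\frac1n\sum_{t\le n}\big(\langle\xi_t,\theta\rangle^2-\theta^T\Sigma_t\theta\big)\Big|\le\varepsilon.$$

*Proof.* The matrix $A_\theta=n^{-1/2}I_n\otimes\theta^T$ has blocks of rank at most one. So $d_F=1$, $d_4^2=d_\infty=n^{-1/2}$ and $\gamma_\circ\le Cw(T)/\sqrt n$. Apply Theorem 1 and (2). ∎

**Partial circulant designs.** Let $\xi\in\mathbb R^n$ have scalar steps of conditional variance one, and take $\sigma=1$. Keep $m$ fixed rows of the circulant matrix generated by $\xi$, and divide by $\sqrt m$. This matrix maps $\theta$ to $A_\theta\xi$ for a fixed matrix $A_\theta$.

For $s$-sparse unit vectors with $s\ge2$, it is shown in [10, Section 4] that $\|A_\theta\|_F=1$, $d_\infty\le\sqrt{s/m}$ and $\gamma_2\le C\sqrt{s/m}\,\log s\log n$. Theorem 1 therefore gives RIP with constant $\varepsilon$, with probability at least $1-e^{-u}$, once
$$m\ge CK^2\varepsilon^{-2}s\,(\log^2s\log^2n+u).$$

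### 4.3 Sketching Adaptive Least Squares

Suppose that a learner inspects its current sketch and then chooses a vector $a_t$ and a 1-Lipschitz function $f_t$. The new residual is $x_t(\theta)=f_t(\langle a_t,\theta\rangle)$. Assume that $\sum_ta_ta_t^T\preceq G$ for a fixed matrix $G$, and that $|x(\theta)|\le1$ on a fixed set $T$.

Then $|x(\theta)-x(\theta')|\le|G^{1/2}(\theta-\theta')|$. By (2) and Corollary 2, a sketch with
$$m\ge CK_0^2\varepsilon^{-2}\big(w(G^{1/2}T)^2+u\big)$$
rows preserves the objective $\sum_{s\le t}x_s(\theta)^2$ to within $\varepsilon$. This holds for all $\theta\in T$ and all $t$, with probability at least $1-e^{-u}$.

## 5 Conclusions

The uniform bound for random quadratic forms needs neither independent entries nor fixed matrices. For scalar steps, martingale dependence changes only the centering. Adaptive matrices cost the additional term $\kappa\gamma_F$, which vanishes when the Gram matrices have deterministic majorants of trace at most $d_F^2$. Proposition 3 establishes sharpness in the worst case. We do not claim a matching lower bound for every individual family.

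## Appendix A. Self-Normalization for Predictable Quadratic Forms

Recall that $L=1$. By passing to regular conditional distributions, we may use (A-1) with $\mathcal F_{t-1}$-measurable vectors $w$. We also use Ville's inequality: a nonnegative supermartingale started at 1 ever exceeds $e^u$ with probability at most $e^{-u}$.

For positive semidefinite $H$, the potential below is the one behind the Vovk–Azoury–Warmuth forecaster [4, 14]. A variational argument lets us use it for indefinite $H$.

*Proof of Lemma 1.* Put $P_t=H_{(t)}(I+2H_{(t)})^{-1}$ and $P_0=0$. The matrix $P_t$ is $\mathcal F_{t-1}$-measurable. For $|h|\le1/4$ we have $0\le h-h/(1+2h)\le4h^2$. Therefore
$$H_{(t)}-4H_{(t)}^2\preceq P_t\preceq H_{(t)}.\tag{4}$$

Fix $t$. Let $x=J_{t-1}\xi$, and let $w_t$ be the $t$-th block of $P_tx$. Both are $\mathcal F_{t-1}$-measurable. Consider
$$\varphi(y)=(x+y)^TH(x+y)+\tfrac12|y|^2,$$
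whose quadratic part is $H+I/2\succeq I/4$. For $s\in\{t-1,t\}$, the minimum of $\varphi$ on the range of $J_s$ equals $x^TP_sx$ and is attained at $y_s=-2P_sx$.

The $t$-th block of $y_{t-1}-y_t$ is $2w_t$. Strong convexity on the range of $J_t$ gives
$$x^TP_{t-1}x-x^TP_tx\ge\tfrac14|y_{t-1}-y_t|^2\ge|w_t|^2.\tag{5}$$

Let $e_s=(J_s-J_{s-1})\xi$, and define
$$\Phi_t=\tfrac12\xi^TP_t\xi-\tfrac12\sum_{s\le t}e_s^TP_se_s.$$
Since $\xi^TP_t\xi=(x+e_t)^TP_t(x+e_t)$, inequality (5) yields
$$\Phi_t-\Phi_{t-1}=\langle w_t,\xi_t\rangle+\tfrac12x^T(P_t-P_{t-1})x\le\langle w_t,\xi_t\rangle-\tfrac12|w_t|^2.$$
Thus $e^{\Phi_t}$ is a supermartingale, and $\max_t\Phi_t\le u$ with probability at least $1-e^{-u}$. Finally, (4) gives
$$2\Phi_t\ge\xi^TH_{(t)}\xi-\sum_{s\le t}\xi_s^TH_{ss}\xi_s-4|H_{(t)}\xi|^2.\qquad∎$$

## Appendix B. Bounds for Predictable Matrices

### B.1 Bounds for a Single Matrix

The first lemma is a martingale form of the Bernstein inequality of [9]. The bounds $a,b,f$ below are positive deterministic numbers.

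**Lemma 2.** *Let $D,S$ be predictable, and put $\alpha_t=\|D_t\|_F\|S_t\|_F$. Suppose that $\max_t\alpha_t\le a$ and $\sum_t\alpha_t^2\le b^2$. With probability at least $1-2e^{-u}$,*
$$\max_t|Y_t(D,S)|\le C\big(K\sigma b\sqrt u+K^2au\big).$$

*Proof.* Condition on $\mathcal F_{t-1}$ and assume $\alpha_t>0$. The variable $y=\langle D_t\xi_t,S_t\xi_t\rangle/\alpha_t$ satisfies
$$|y|\le z:=\frac{|D_t\xi_t|^2}{2\|D_t\|_F^2}+\frac{|S_t\xi_t|^2}{2\|S_t\|_F^2}.$$
By the spectral theorem, $z$ is a convex combination of variables $\langle\theta,\xi_t\rangle^2$ with $|\theta|=1$. For an independent standard normal $g$,
$$\mathbb Ee^{\langle\theta,\xi_t\rangle^2/4}=\mathbb Ee^{g\langle\theta,\xi_t\rangle/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2.$$
Hence $\mathbb Ee^{z/4}\le\sqrt2$. Also $\mathbb Ez\le\sigma^2$.

Let $|\lambda|\le1/(16K^2)$. Splitting at $z=16K^2$ gives
$$z^2e^{|\lambda|z}\le16eK^2z+Ce^{-2K^2}e^{z/4}.$$
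Since $e^{-2K^2}\le\sigma^2$, the right side has mean at most $CK^2\sigma^2$. The inequality $e^x\le1+x+x^2e^{|x|}$ now gives
$$\log\mathbb Ee^{\lambda y}\le\lambda\mathbb Ey+C\lambda^2K^2\sigma^2.$$

It follows that $\exp(\pm\lambda Y_t-C\lambda^2K^2\sigma^2\sum_{s\le t}\alpha_s^2)$ are supermartingales for $0<\lambda\le1/(16K^2a)$. Apply Ville's inequality with $1/\lambda=16K^2a+K\sigma b/\sqrt u$. ∎

**Lemma 3.** *Let $D$ be predictable, with $\|D\|_F\le f$ and $\|D\|_\circ\le a$. With probability at least $1-3e^{-u}$,*
$$N(D)\le C\big(\sigma f+Ka\sqrt u\big).$$

*Proof.* Apply Lemma 1 to $H=D^TD/(8a^2)$. Since $4|H_{(t)}\xi|^2\le|D_{\le t}\xi|^2/(16a^2)$, rearranging gives
$$\max_t|D_{\le t}\xi|^2\le2\sum_t|D_t\xi_t|^2+32a^2u.\tag{6}$$
This step uses only $\|D\|\le a$. Next apply Lemma 2 with $S=D$ and parameters $a^2$ and $af$. It gives
$$\sum_t|D_t\xi_t|^2\le\sigma^2f^2+C\big(K\sigma af\sqrt u+K^2a^2u\big).\qquad∎$$

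From here through Appendix B.3, write $v=K\sqrt u$. Note that $u\le v^2$.

**Lemma 4.** *For each $A\in\mathcal A$, with probability at least $1-7e^{-u}$, we have $\Delta(A)\le C(\sqrt uV+uU)$.*

*Proof.* Let $h=\sigma d_4^2+vd_\infty^2$, so that $vh=\sqrt uV+uU$. Lemma 2 with $a=d_\infty^2$ and $b=d_4^2$ bounds $\max_t|Y_t(A,A)|$ by $Cvh$.

The predictable matrix $\overline W_A^{1/2}A$ has Frobenius norm at most $d_4^2$ and $\|\cdot\|_\circ$-norm at most $d_\infty^2$. Since $A_{\le t}A_{\le t}^T\preceq\overline W_A$, Lemma 3 gives
$$|A_{\le t}^TA_{\le t}\xi|\le N(\overline W_A^{1/2}A)\le Ch.$$
Apply Lemma 1 to $H=\pm vA^TA/(4h)$, which has norm at most $1/4$. We obtain
$$|X_t(A,A)|\le\frac{4h}{v}(2u+Cv^2)\le Cvh.\qquad∎$$

### B.2 The Off-Diagonal Terms

This proof and the next split $S$ into a large part and a small part. Such splittings are familiar in chaining [13], and a spectral version for a single martingale appears in [3].

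*Proof of Proposition 1.* Put $\tau=R/v$ and $W=2\overline W_A+2\overline W_{A'}$. Then $W$ is deterministic and $SS^T\preceq W$. By (A-2) and the definition of $\|\cdot\|_\kappa$,
$$\|W^{1/2}D\|_F^2\le4d_F^2\|D\|^2+4\kappa^2\|D\|_F^2\le8d_F^2\delta^2\le(\delta R/\sigma)^2.\tag{7}$$
Let $\Pi$ be the spectral projection of $W$ for the interval $(\tau^2,\infty)$. It is deterministic, so multiplying by it preserves predictability.

*Large directions.* Since $\tau^2\Pi\preceq W$, inequality (7) gives $\sigma\|\Pi D\|_F\le v\delta$. Also $\|\Pi D\|_\circ\le\delta$. Lemma 3 yields $N(\Pi D)\le Cv\delta$. By Cauchy–Schwarz,
$$|X_t(D,\Pi S)|=|X_t(\Pi D,S)|\le2N(\Pi D)N(S)\le Cv\delta N(S).\tag{8}$$

*Small directions.* Put $S'=(I-\Pi)S$ and $W'=(I-\Pi)W$. Then $S'S'^T\preceq W'\preceq\tau^2I$ and $W'\preceq W$. By (7) and Lemma 3,
$$N(W'^{1/2}D)\le C(\delta R+v\tau\delta)\le C\delta R.$$
The matrices $H=\pm(D^TS'+S'^TD)/(8\delta\tau)$ satisfy the hypotheses of Lemma 1. For them,
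$$8\delta\tau|H_{(t)}\xi|\le|D_{\le t}^TS'_{\le t}\xi|+|(S'_{\le t})^TD_{\le t}\xi|\le\delta N(S)+N(W'^{1/2}D).$$
The left side of the inequality in Lemma 1 equals $\pm X_t(D,S')/(4\delta\tau)$. Hence
$$|X_t(D,S')|\le8\delta\tau u+\frac{\delta}{4\tau}\big(N(S)+CR\big)^2\le Cv\delta\big(R+N(S)^2/R\big).\tag{9}$$

Add (8) and (9), and use $2N(S)\le R+N(S)^2/R$. Lemmas 1 and 3 were each used twice, so the failure probability is at most $8e^{-u}$. ∎

### B.3 The Diagonal Terms

*Proof of Proposition 2.* Again put $\tau=R/v$. Write $D=D'+D''$, where $D'_t=D_t\mathbf 1\{\|S_t\|_F>\tau\}$. Both parts are predictable and have $\|\cdot\|_\circ$-norm at most $\delta$.

Since $\|S\|_F\le R/\sigma$, at most $v^2/\sigma^2$ blocks of $D'$ are nonzero. So $\sigma\|D'\|_F\le v\delta$, and Lemma 3 gives $N(D')\le Cv\delta$. By Cauchy–Schwarz,
$$|Y_t(D',S)|\le N(D')N(S)+\sigma^2\|D'\|_F\|S\|_F\le Cv\delta\big(N(S)+R\big).$$

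For $D''$, apply Lemma 2 with $a=\delta\tau$ and $b=\delta R/\sigma$. This gives $|Y_t(D'',S)|\le Cv\delta R$. Add the two bounds and use $2N(S)\le R+N(S)^2/R$. The failure probability is at most $5e^{-u}$. ∎

### B.4 Proof of Theorem 1

We may assume $\gamma>0$, since the case $\gamma=0$ follows by taking $\gamma$ so small that $M\le U$. Choose $\ell\ge0$ with $2^\ell\le u<2^{\ell+1}$, and put $u_k=16\cdot2^k$. Let $R\ge3\sigma d_F$ be a deterministic number, specified in Step 3. None of the constants below depends on $R$.

**Step 1: few pairs are bad.** Call $B\in\mathcal A$ *bad* if it violates the bound of Lemma 4 with $u_\ell$ in place of $u$. Each $B$ is bad with probability at most $7e^{-u_\ell}$.

Let $\delta_j=8\gamma2^{-j}$. For $k>\ell$, call a pair $(B,B')$ *$k$-bad* if, for some $0\le j\le k$, we have $\|B-B'\|_\kappa\le\delta_j$ and
$$\Delta(B-B',B+B')>C_1K\sqrt{u_k}\,\delta_j\big(R+N(B+B')^2/R\big).$$
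Here $C_1$ is the sum of the constants in Propositions 1 and 2.

For fixed $B,B',j$, define a predictable matrix $D$ by
$$D_t=(B_t-B'_t)\,\mathbf 1\{\|(B-B')_{\le t}\|_\kappa\le\delta_j\}.$$
The norm in the indicator is nondecreasing in $t$. So $\|D\|_\kappa\le\delta_j$ always, and $D=B-B'$ whenever $\|B-B'\|_\kappa\le\delta_j$. By Propositions 1 and 2, each pair is $k$-bad with probability at most $13(k+1)e^{-u_k}$.

Consider the random variable
$$\Psi=e^{2^\ell}\mu\{\text{bad matrices}\}+\sum_{k>\ell}e^{2^{k+1}}(\mu\otimes\mu)\{k\text{-bad pairs}\}.$$
By Fubini's theorem,
$$\mathbb E\Psi\le\sum_{k\ge\ell}13(k+1)e^{-14\cdot2^k}\le2e^{-10\cdot2^\ell}\le e^{-u}.$$
Hence $\Psi<1$ with probability at least $1-e^{-u}$. Fix such an outcome for the rest of the proof, and fix any $A$ with $\Gamma_\mu(A)\le\gamma$.

**Step 2: a chain with no bad link.** Let $r_k$ be the least radius at which the closed $\|\cdot\|_\kappa$-ball around $A$ has $\mu$-measure at least $e^{-2^k}$. The radii $r_k$ are nonincreasing. For $r<r_k$, the integrand in Definition 1 exceeds $2^{k/2}$. Summing a geometric series gives
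$$\sum_{k\ge0}2^{k/2}r_k=\int_0^\infty\sum_{k:\,r_k>r}2^{k/2}\,dr\le4\gamma.\tag{10}$$

For $k\ge\ell$, draw $B^k$ independently from $\mu$ conditioned on the ball of radius $r_k$. In this auxiliary experiment, the probability that $B^\ell$ is bad or that some pair $(B^k,B^{k-1})$ is $k$-bad is at most $\Psi<1$. So there is a sequence $(B^k)$ for which neither happens. Fix one.

For $k>\ell$ we have $\|B^k-B^{k-1}\|_\kappa\le2r_{k-1}\le\delta_0$. Let $j(k)$ be the largest $j\le k$ with $\|B^k-B^{k-1}\|_\kappa\le\delta_j$. Then $\delta_{j(k)}\le4r_{k-1}+8\gamma2^{-k}$, and (10) yields
$$\sum_{k>\ell}2^{k/2}\delta_{j(k)}\le C\gamma.\tag{11}$$

**Step 3: self-bounding.** Let $Z=\sup_{k\ge\ell}\Delta(B^k)$. This is finite, because $\|B^k\|_F\le d_F$ and the outcome is fixed. The second inequality in (3) gives
$$N(B^k+B^{k-1})^2\le4(R^2+Z).$$
Sum the first inequality in (3) along the chain and use (11). We obtain
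$$Z\le C_2(\sqrt uV+uU)+C_2K\gamma\,(R+Z/R).$$
Take $R=3\sigma d_F+2C_2K\gamma$. The coefficient of $Z$ on the right is then at most $1/2$, so
$$Z\le C(M+\sqrt uV+uU).$$
By (10), $B^k\to A$. For the fixed outcome, $\Delta$ is a continuous function of the matrix. Therefore $\max_t|Q_t(A)|\le\Delta(A)\le Z$. ∎

### B.5 Normalized Columns

*Proof of Corollary 2 in case (b).* Use the vector steps $\xi_t=z_t/L$, to which Lemma 1 applies. Take the same matrices $A$ and the same values of $W_A,\kappa,d_F,d_4,d_\infty,\gamma$ as in case (a). We rerun the argument with $\sigma=1/L$ and $K=1$, with the operator norm in place of $\|\cdot\|_\circ$, and with $Y_t$ omitted from $\Delta$.

Every majorant is now a multiple of $I_m$, so the projection $\Pi$ is either $0$ or $I_m$. Consequently, every matrix $D$ to which Lemma 3 is applied has blocks that are multiples of $I_m$. For such a matrix, the normalization $|z_t|^2=m$ gives the identity
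$$\sum_t|D_t\xi_t|^2=\sigma^2\|D\|_F^2.$$
This identity proves the second inequality in (3) for the modified $\Delta$. Together with (6), it also proves Lemma 3 for these matrices with the new parameters.

The proof of Proposition 1 and the off-diagonal part of Lemma 4 use the covariance bound and the block norms only through Lemma 3. Both therefore remain valid. Proposition 2 is not needed. The chaining argument of Appendix B.4 gives, with probability at least $1-e^{-u}$, for all $x$ with $\Gamma_\mu(x)\le w$,
$$L^2\max_t|X_t(A,A)|\le C\Big(\frac{L(w+\sqrt u)}{\sqrt m}+\frac{L^2(w^2+u)}m\Big)\le\varepsilon.$$
Finally, $L^2X_t(A,A)=m^{-1}\big|\sum_{s\le t}x_sz_s\big|^2-\sum_{s\le t}x_s^2$. ∎
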